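\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,xspace,times,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\shrink}{\textsc{Shrink}\xspace}
\newcommand{\locate}{\textsc{Locate}\xspace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\gap}{gap}

\title{Efficient Active Learning of Multiclass Linear Classifiers\\ with Massart and Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an active learning algorithm for $k$-class homogeneous linear classifiers in $\RR^d$ that comes within $\epsilon$ of the Bayes error under $\eta$-Massart noise, for every $\eta<\frac12$ and every symmetric isotropic log-concave unlabeled distribution. For fixed $k$, it runs in time $\poly(d,\frac1\epsilon,\frac1{1-2\eta})$ and queries $\tilde O\big(\frac{d}{(1-2\eta)^2}\polylog\frac1\epsilon\big)$ labels, which is near-optimal already for two classes. It makes no assumption on the class sizes or the weight vectors, and it also tolerates Tsybakov noise with exponent close enough to one. Two statistical query lower bounds under the Gaussian distribution mark the limits of this result. First, the running time cannot also be polynomial in $k$. Second, if the noise conditions only make the Bayes label the most likely label, and not a majority label, then three classes are already superpolynomially hard, for every Tsybakov exponent below one.
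\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, and can thereby cut its labeling cost exponentially. To be useful, it must also be fast and must cope with wrong labels. For two classes and a linear boundary, a long line of work has met these requirements. In particular, \citet{zl21} learn homogeneous halfspaces in polynomial time from a near-optimal number of labels under Massart noise, and tolerate Tsybakov noise with exponent above $\frac12$.

Many labeling tasks have more than two classes. The basic model for them is the multiclass linear classifier $h^\star(x)=\arg\max_{j\in[k]}\ip{w_j^\star}{x}$. Given a distribution $D$ over $\RR^d\times[k]$, write $\eta(x)=\PP_D(y\ne h^\star(x)\mid x)$. The two noise conditions \citep{mn06,tsy04} then read as follows.

\begin{definition}[Massart noise]
For $\eta\in[0,\frac12)$, $D$ has $\eta$-Massart noise if $\eta(x)\le\eta$ for all $x$.
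\end{definition}

\begin{definition}[Tsybakov noise]
For $A\ge1$ and $\alpha\in(0,1)$, $D$ has $(A,\alpha)$-Tsybakov noise if $\PP_D(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for all $t\in[0,\frac12)$.
\end{definition}

Neither condition restricts which wrong label is reported, and this defeats the usual reductions to binary learning. Suppose we keep only the examples labeled $i$ or $j$. Inside the region of a third class the noise may favor either label, so the binary problem satisfies neither condition. If we separate one class from the rest, the noise condition survives, but the target becomes an intersection of halfspaces.

There is also a weaker way to extend the two conditions, which replaces $1-2\eta(x)$ by
\[
\gap(x)=\PP_D(y=h^\star(x)\mid x)-\max_{j\ne h^\star(x)}\PP_D(y=j\mid x).
\]
The two quantities coincide when $k=2$, and $\gap(x)\ge1-2\eta(x)$ in general. We are led to two questions.
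\begin{enumerate}
\item For $k\ge3$, can the Bayes error be approached under Massart or Tsybakov noise in polynomial time, with the label savings known for $k=2$? We know of no earlier algorithm whose running time is polynomial in $d$, $\frac1\epsilon$ and $\frac1{1-2\eta}$, even for passive learning of three classes under the Gaussian distribution.
\item Is it enough to impose the conditions on $\gap(x)$?
\end{enumerate}

\paragraph{Our results.} The answer to the first question is yes for every fixed $k$, with a restriction on the Tsybakov exponent. The answer to the second is no for statistical query (SQ) algorithms.
\begin{enumerate}
\item Under $\eta$-Massart noise and any symmetric isotropic log-concave distribution, we learn $h^\star$ from
\[
k^{O(k)}\,\frac{d}{(1-2\eta)^2}\,\polylog\frac1{(1-2\eta)\epsilon}
\]
labels, in time $\poly(d)\cdot\big(\frac{k}{(1-2\eta)\epsilon}\big)^{\poly(k)}$ (Theorem~\ref{thm:main}). Classes may be arbitrarily rare, and weight vectors arbitrarily close. The label bound is optimal up to logarithms for fixed $k$, and a factor $2^{\Omega(k)}$ is necessary. Under Tsybakov noise with $\alpha\ge1-c/k^5$, the same algorithm runs in polynomial time for fixed $k$ and uses $\tilde O\big(d\,(A/\epsilon)^{O(k^5(1-\alpha))}\big)$ labels.
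\item For three classes under the Gaussian distribution, the condition $\gap(x)\ge\epsilon$ forces SQ complexity $d^{\Omega(\sqrt{\ln(1/\epsilon)})}$. The Tsybakov condition on $\gap(x)$ forces $d^{\Omega(\sqrt{(1-\alpha)\ln(1/\epsilon)})}$, for every $\alpha<1$ (Theorem~\ref{thm:gap}).
\item For every constant $\eta>0$, there is no $\poly(d,k,\frac1\epsilon)$ SQ algorithm under $\eta$-Massart noise, even for the Gaussian distribution (Theorem~\ref{thm:k}).
\end{enumerate}

\paragraph{Techniques.} Our starting point is the analysis of \citet{zl21}, which builds on \citet{zsa20}. They run online gradient descent on examples close to the current boundary. The learner gains almost nothing on such examples, so the regret bound forces the gain of the true halfspace to be small too. That gain measures the distance to the target up to sign.

We sample where \emph{all $k$ current scores nearly vanish}. At worst, a wrong label replaces the largest true score by the smallest one. Under a symmetric distribution these two have opposite means, so the true classifier has a positive gain whenever $\eta(x)<\frac12$. The regret bound no longer identifies the weight vectors, but it does identify their span. We use this to shrink the sampling region around a prescribed point until only one class is left in it. The outcome is a noiseless membership oracle, simulated from random examples with one noisy label each, together with a subspace whose dimension depends only on $k$. A cutting-plane method in that subspace finishes the job.

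The three-class lower bound rests on the observation of \citet{mp69} that no polynomial has the sign pattern of a quadrant. We prove a quantitative form of it by finding a box on which a single monomial outweighs all the others.

\section{Related work}

\paragraph{Two classes.} Efficient distribution-specific learning under Massart noise began with \citet{abhu15}. Polynomial dependence on $\frac1{1-2\eta}$ was obtained by \citet{yz17} on the sphere, and by \citet{zsa20} and \citet{dktz20} for log-concave distributions. For Tsybakov noise, see \citet{dkktz21}, \citet{zl21} and \citet{lz24}. \citet{dkktz22} prove a quasi-polynomial SQ lower bound for non-homogeneous halfspaces. Both of our lower bounds use their idea of hiding a rare class by matching moments.

\paragraph{More than two classes.} Without distributional assumptions, even random classification noise is SQ-hard for three classes \citep{dmrt25}. Under the Gaussian distribution, \citet{dikz25} find the relevant subspace by iterated conditioning. They handle random classification noise, whose law depends on $x$ only through $h^\star(x)$, and they obtain error $O(\mathrm{opt})+\epsilon$ under adversarial noise. \citet{dim26} give fully polynomial semi-agnostic learners. Such approximation guarantees do not converge to the Bayes error at a constant noise rate. Efficient multiclass active learning has been studied with a well-specified model of the label probabilities \citep{aga13}, which we do not assume. \citet{fkkt22} tolerate bounded noise when every example carries a full ranking of the classes, in which case the pairwise problems do have Massart noise.

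\paragraph{Tools.} Learning halfspaces from counterexamples by the ellipsoid method is due to \citet{mt94}. Using convexity to certify whole cells from a few membership queries is also known; see \citet{gm21}. The degree needed to sign-represent an intersection of two halfspaces was studied by \citet{os10} and \citet{she13}. Dominance of one monomial is called lopsidedness in the theory of amoebas \citep{pur08}. The passage from matched moments to SQ hardness follows \citet{fgrvx17} and \citet{dks17}.

\section{Preliminaries}

The marginal $D_X$ has a log-concave density $f$ with $f(x)=f(-x)$ and identity covariance. It need not be known. The vectors $w_1^\star,\dots,w_k^\star$, $k\ge2$, are distinct and otherwise arbitrary, so a class may be empty. Let $u_{ij}=(w_i^\star-w_j^\star)/\|w_i^\star-w_j^\star\|$. Up to a null set, $h^\star(x)=i$ if and only if $\ip{u_{ij}}{x}>0$ for all $j\ne i$. The excess error of a classifier $h$ is $\PP(h(x)\ne y)-\PP(h^\star(x)\ne y)$, which is at most $\PP(h(x)\ne h^\star(x))$.

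The learner draws examples from $D_X$ and may ask for the label of each example \emph{at most once}. It therefore cannot remove the noise by repeating a query. Running times count operations on real numbers. We write $P_S$ for the orthogonal projector onto a subspace $S$.

A \emph{region} is a closed convex set $K=-K$ of positive probability. For $a\in\RR^d$, let $D_{K,a}$ be $D$ conditioned on $x-a\in K$; we draw from it by rejection sampling. Let $D_K=D_{K,0}$ and $\|v\|_K^2=\EE_{D_K}\ip vx^2$. A positive definite \emph{whitening matrix} $B$ is \emph{accurate} for $K$ if $\frac12\|v\|_K^2\le\|Bv\|^2\le2\|v\|_K^2$ for all $v$. For an orthogonal projector $P$, the \emph{cut of width $\omega$} is the region
\[
K[B,P,\omega]=\{x\in K:\|PB^{-1}x\|\le\omega\}.
\]

An SQ algorithm with tolerance $\tau$ accesses $D$ only by submitting functions $\psi$ with values in $[-1,1]$ and receiving $\EE_D\,\psi(x,y)$ up to an adversarial error of $\tau$.

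\section{Algorithm}

The algorithm takes a signal level $\gamma\in(0,1]$ and a target error $\epsilon$. It works at precision $\zeta=k^{-C_2k}\gamma^2\epsilon^2$; the absolute constants $C_2,C_3$ and all other parameters are specified in Appendix~\ref{app:params}. We treat both noise models at once by assuming that
\begin{equation}\label{eq:noise}
\eta(x)\le\tfrac12\ \text{almost surely},\qquad \PP(1-2\eta(x)<\gamma)\le\zeta^{C_3k^5}.
\end{equation}

Algorithm~\ref{alg:main} sees labels only through the procedure \locate. Given a point $z$, this procedure returns a class $i$ that nearly contains $z$, and a low-dimensional subspace that nearly contains every $u_{ij}$. The algorithm maintains the set $I$ of classes found so far and the sum $S$ of their subspaces. It also keeps a simplex $\Delta\subset S$ and a guess $\tilde u_{ij}=-\tilde u_{ji}\in S$ for every pair in $I$. Define
\begin{align*}
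F_i&=\{z\in\Delta:\ \ip{\tilde u_{ij}}z\ge2\zeta\text{ for all }j\in I\setminus\{i\}\}\qquad(i\in I),\\
F_0&=\{z\in\Delta:\ \text{for every }i\in I\text{ there is }j\in I\setminus\{i\}\text{ with }\ip{\tilde u_{ji}}z\ge2\zeta\}.
\end{align*}
Thus $F_i$ is the predicted cell of class $i$, and on $F_0$ the guesses contradict one another. True classes are convex, so a predicted cell can be verified by testing its vertices. The same test uncovers rare classes.

\begin{algorithm}[t]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE $(i,S)\gets\locate(0)$ and $I\gets\{i\}$.
\STATE \label{line:epoch}Let $\Delta$ be a regular simplex spanning $S$, centered at $0$, whose vertices are unit vectors. For every $i<j$ in $I$, start a new copy of the strategy of Lemma~\ref{lem:ellipsoid} in $S$, and call its current guess $\tilde u_{ij}$.
\STATE \label{line:round}Let $Z$ consist of the vertices of all $F_i$, $i\in I$, and one point of $F_0$ if $F_0\ne\emptyset$.
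\FOR{$z\in Z$}
\STATE $(i,S')\gets\locate(z)$.
\STATE If $i\notin I$, set $I\gets I\cup\{i\}$ and $S\gets S+S'$, and go to line~\ref{line:epoch}.
\STATE \label{line:cex}If $\ip{\tilde u_{ji}}z\ge2\zeta$ for some $j\in I\setminus\{i\}$, give the copy for $\{i,j\}$ the counterexample $z$ (if $j<i$) or $-z$ (if $i<j$), and go to line~\ref{line:round}.
\ENDFOR
\RETURN $\tilde h$, where $\tilde h(x)$ is the $i\in I$ with $\ip{\tilde u_{ij}}x>0$ for all $j\in I\setminus\{i\}$, or $1$ if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Procedure \shrink and its guarantees}

\begin{algorithm}[t]
\caption{$\shrink(K,a)$}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Compute a whitening matrix $B$ for $K$ from unlabeled examples. Set $v_1,\dots,v_k\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Let $P_t$ be the projector onto the span of $v_1,\dots,v_k$, and let $K_t=K[B,P_t,b]$.
\STATE Draw $(x_t,y_t)$ from $D_{K_t,a}$ using one label query. Let $g_t=B^{-1}(x_t-a)$.
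\STATE Replace $v_{y_t}$ by the point of the unit ball closest to $v_{y_t}+\lambda g_t$.
\ENDFOR
\RETURN $K[B,P_t,\frac1{20}]$, for a uniformly random $t\in[T]$.
\end{algorithmic}
\end{algorithm}

For a set $J$ of classes, define its \emph{spread} on $K$ as $s_J(K)=\max_{i,j\in J}\|w_i^\star-w_j^\star\|_K$. Suppose that only the classes in $J$ are present in $a+K$, and that they nearly tie at $a$. Then \shrink (Algorithm~\ref{alg:shrink}) halves their spread, while keeping a $k^{-O(k)}$ fraction of the region. It does not need to know $J$.

Call a region \emph{reachable} if it is obtained from $\RR^d$ by at most $kL$ cuts of width $\frac1{20}$, followed by at most one cut of width $b$. Each cut must use an accurate whitening matrix and a projector of rank at most $k$.

\begin{lemma}\label{lem:shrink}
Assume \eqref{eq:noise}. Let $\|a\|\le\zeta^7$ and $|J|\ge2$, and condition on $B$ being accurate for $K$. Suppose that
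\begin{enumerate}
\item $|\ip{w_i^\star-w_j^\star}a|\le2\zeta\,s_J(K)$ for all $i,j\in J$;
\item for every projector $P$ of rank at most $k$, the region $K''=K[B,P,b]$ is reachable and $\PP_{D_{K'',a}}(h^\star(x)\notin J)\le\zeta^2$.
\end{enumerate}
Then $K'=\shrink(K,a)$ satisfies $\EE\,s_J(K')\le\frac12s_J(K)$.
\end{lemma}

The proof is in Appendix~\ref{app:shrink}.

\subsection{Procedure \locate and its guarantees}

\begin{algorithm}[t]
\caption{$\locate(z)$}\label{alg:locate}
\begin{algorithmic}[1]
\STATE $K\gets\RR^d$ and $z_1\gets z$.
\FOR{$l=1,\dots,k-1$}
\STATE Repeat $L$ times: $K\gets\shrink(K,\tau_lz_l)$.
\STATE Compute a whitening matrix $B$ for $K$. Let $S(B)$ be the span of its eigenvectors with eigenvalue at most $\zeta$.
\STATE $z_{l+1}\gets z_l+\zeta^{2l}\xi_l$, where $\xi_l$ is uniform in the unit ball of $S(B)$.
\ENDFOR
\RETURN the most frequent label among $n_0$ draws from $D_{K,\tau_kz_k}$, and $S(B)$.
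\end{algorithmic}
\end{algorithm}

The spread only sees the largest differences between weight vectors. Two classes with nearly equal weights can still share a large boundary, so one round of shrinking is not enough. \locate (Algorithm~\ref{alg:locate}) works at increasing scales $\tau_1\ll\dots\ll\tau_k$. At stage $l$, the center $\tau_lz_l$ is so small that the surviving classes nearly tie there, and \shrink makes the region thin in the direction that separates the farthest surviving pair. A small random step then breaks any tie within that pair. When the center moves out to the next scale, the loser disappears from the region.

\begin{lemma}\label{lem:locate}
Assume \eqref{eq:noise}, and let $\|z\|\le1$. With probability $1-O(k^4\zeta)$, $\locate(z)$ returns $(i,S)$ such that $\dim S=O(k^5)$ and, for every $j\in[k]\setminus\{i\}$,
\[
\ip{u_{ij}}z\ge-\zeta\qquad\text{and}\qquad\|P_{S^\perp}u_{ij}\|\le\zeta .
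\]
It queries at most $k^{O(k)}d\gamma^{-2}\ln^3\frac1\zeta$ labels.
\end{lemma}

The proof is in Appendix~\ref{app:locate}.

\section{Performance guarantees}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $D_X$ be symmetric, isotropic and log-concave, and let $\epsilon,\delta\in(0,\frac12)$. In each case below, for a suitable $\gamma$, the plurality vote $h$ of $O(\ln\frac1\delta)$ runs of Algorithm~\ref{alg:main} satisfies $\PP(h(x)\ne h^\star(x))\le\epsilon$ with probability $1-\delta$.
\begin{enumerate}
\item Under $\eta$-Massart noise, each run uses
\[
k^{O(k)}\frac{d}{(1-2\eta)^2}\ln^4\frac2{(1-2\eta)\epsilon}
\]
labels, and $\poly(d)\big(\frac{k^k}{(1-2\eta)\epsilon}\big)^{O(k^5)}$ time and unlabeled examples.
\item Under $(A,\alpha)$-Tsybakov noise with $\alpha\ge1-c/k^5$, each run uses
\[
k^{O(k)}\,d\,\Big(\frac A\epsilon\Big)^{O(k^5(1-\alpha))}\ln^4\frac{2A}\epsilon
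\]
labels, and $\poly(d)(k^kA/\epsilon)^{O(k^5)}$ time and unlabeled examples.
\end{enumerate}
The degree of $\poly(d)$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Halfspaces are a special case for every $k$. For them, this guarantee requires $\Omega\big(\frac{d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$ labels \citep[Theorem~1]{yz17}. Labeling every drawn example turns Theorem~\ref{thm:main} into a polynomial-time passive learner for fixed $k$.

\begin{remark}[Number of classes]
A factor $2^{\Omega(k)}$ in the label bound is needed even without noise. Let $k=2n+1$ and $d=n$, and take the weights $\pm e_1,\dots,\pm e_n$ and $\sigma/(n-\frac12)$ for an unknown $\sigma\in\{\pm1\}^n$. The last class has Gaussian probability $p_n>0$ and lies inside the orthant of $\sigma$. For $\epsilon<p_n/2$ the learner must identify $\sigma$, and each query tests only one orthant.
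\end{remark}

\section{Computational lower bounds}

Throughout this section $D_X=N(0,I_d)$, and the Bayes classifier is a homogeneous multiclass linear classifier. Say that a family of such distributions is \emph{$(\epsilon,\tau)$-hard} if no SQ algorithm with $\exp(d^{1/4})$ queries of tolerance $\tau$ achieves excess error $\epsilon$ with probability $\frac12$ on every member.

\begin{theorem}\label{thm:gap}
There are absolute constants $c,C>0$ such that, for $k=3$ and $C\le\ell\le\sqrt d$, each of the following families is $(\epsilon,d^{-c\sqrt\ell})$-hard:
\begin{enumerate}
\item the distributions with $\gap(x)\ge\epsilon$ for all $x$, where $\ell=\ln\frac1\epsilon$;
\item for any $\alpha\in(0,1)$, the distributions with $\PP(\gap(x)\le t)\le(8t)^{\frac\alpha{1-\alpha}}$ for all $t\ge0$, where $\ell=(1-\alpha)\ln\frac1\epsilon$.
\end{enumerate}
\end{theorem}

For $\epsilon=1/d$ and fixed $\alpha$, the tolerance must be $d^{-\Omega(\sqrt{\ln d})}$. In contrast, both problems are solvable in polynomial time when $k=2$ \citep{zl21,dkktz21}.

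\begin{theorem}\label{thm:k}
Fix $\eta\in(0,\frac12)$. For all sufficiently large odd $k$ and $d=2^{(k-1)/2}$, the family of distributions with $\eta$-Massart noise is $(2^{-O(k)},k^{-\Omega(k)})$-hard.
\end{theorem}

Here $\poly(d,k,\frac1\epsilon)=2^{O(k)}$, so the bound is again superpolynomial. Both theorems are proved in Appendix~\ref{app:lower}. They also apply to the active statistical queries of \citet{bf13} with inverse-polynomial tolerances, since a conditional expectation is a ratio of two ordinary queries.

\section{Conclusions and open problems}

The near-optimal label complexity of efficient Massart learning extends from two classes to any fixed number, provided the Bayes label is a majority label. If it is only the most likely label, three classes are already hard for SQ algorithms. Our algorithm covers Tsybakov noise only for $\alpha$ near one, and we do not know whether all $\alpha$ can be handled in polynomial time. It is also open whether symmetry of $D_X$ is needed, and how far the exponent $k^5$ can be lowered. Finally, we have not shown that the exponent $\sqrt\ell$ in Theorem~\ref{thm:gap} is tight.

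\appendix

\section{Precise settings of parameters}\label{app:params}

We set
\begin{gather*}
b=\gamma k^{-C_1k},\qquad \Lambda=k\ln\frac kb,\qquad T=\Big\lceil\frac{kd\Lambda^2}{b^2}\Big\rceil,\qquad \lambda=\frac1\Lambda\sqrt{\frac k{dT}},\\
\zeta=k^{-C_2k}\gamma^2\epsilon^2,\qquad \tau_l=\zeta^{(2k+4)(k+1-l)},\qquad L=\Big\lceil\log_2\frac1{\zeta\tau_1}\Big\rceil,\qquad n_0=\Big\lceil\frac8{\gamma^2}\ln\frac1\zeta\Big\rceil.
\end{gather*}
Thus $L=O(k^2\ln\frac1\zeta)$. The constant $C_1$ is fixed in Appendix~\ref{app:shrink}, and the integer $C_3$ in Lemma~\ref{lem:regions}. The constant $C_2$ is chosen last and is sufficiently large. In particular, $\zeta\le b/k$ and $\zeta\sqrt k\Lambda\le b$, and every quantity of the form $k^{O(1)}\ln\frac1\zeta$ that appears below is at most $1/\zeta$.

A whitening matrix for $K$ is the square root of the empirical second-moment matrix of $\lceil d^2/\zeta^3\rceil$ unlabeled draws from $D_K$. Log-concave variables have bounded normalized fourth moments. Chebyshev's inequality for the Frobenius error, in isotropic coordinates, therefore shows that the matrix is accurate with probability at least $1-\zeta^2$.

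The next three appendices use the geometric lemmas collected in Appendix~\ref{app:aux}.

\section{Guarantees of \shrink: proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

Write $s=s_J(K)$ and fix $i_0\in J$. Define the comparators
\[
v_j^\star=\frac{B(w_j^\star-w_{i_0}^\star)}{2s}\quad(j\in J),\qquad v_j^\star=0\quad(j\notin J).
\]
Their pairwise distances are at most $1$, and $v_{i_0}^\star=0$, so they lie in the unit ball. Let $r_t=\max_{i,j}\|(I-P_t)(v_i^\star-v_j^\star)\|$. We show that $r_t$ is small on average.

\paragraph{The gain of the comparator.} Condition on the history before step $t$, and drop the index from $x_t,y_t,g_t$. By Lemma~\ref{lem:cut}(2) and Lemma~\ref{lem:regions}(3), $\EE\ip eg^2=O(\Lambda^2)$ for every unit vector $e$. The same holds with $a$ replaced by $0$. Put
\[
M=\max_j\ip{v_j^\star}g,\qquad m=\min_j\ip{v_j^\star}g,\qquad R=M-\ip{v_{h^\star(x)}^\star}g\ge0.
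\]
Both $M$ and $m$ have second moment $O(k\Lambda^2)$. A wrong label has score at least $m$, so
\begin{equation}\label{eq:gain}
\EE\big[\ip{v_y^\star}g\mid x\big]\ \ge\ (1-\eta(x))(M-R)+\eta(x)m\ \ge\ \frac{M+m}2+\frac{1-2\eta(x)}2(M-m)-R.
\end{equation}
We bound the expectations of the three terms.

First, $M+m$ is an odd function of the projection of $x-a$ onto the span of the weight vectors. Its mean would be zero if $a=0$. By Lemma~\ref{lem:regions}(3), the shifted and unshifted projections can be coupled so that they differ with probability at most $\zeta^2$. Cauchy--Schwarz gives $|\EE(M+m)|=O(\zeta\sqrt k\Lambda)=O(b)$.

Second, let $(i,j)$ attain $r_t$, and note that $M-m\ge|\ip{v_i^\star-v_j^\star}g|$. By Lemma~\ref{lem:cut}(3) and Lemma~\ref{lem:regions}(3), this is at least $k^{-O(k)}r_t$ with probability at least $\frac12$. By Lemma~\ref{lem:regions}(1), $1-2\eta(x)\ge\gamma$ with probability at least $\frac34$. The middle term of \eqref{eq:gain} is nonnegative, so its mean is at least $\gamma k^{-O(k)}r_t$.

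Third, suppose that $h^\star(x)=i\in J$. For every $j\in J$, the first hypothesis gives
\[
\ip{v_j^\star-v_i^\star}g=\frac{\ip{w_j^\star-w_i^\star}{x}-\ip{w_j^\star-w_i^\star}{a}}{2s}\le\zeta .
\]
The comparators outside $J$ equal $v^\star_{i_0}$, so $R\le\zeta$. If $h^\star(x)\notin J$, then $R=M$, and this event has probability at most $\zeta^2$. Hence $\EE R\le\zeta+O(\zeta\sqrt k\Lambda)=O(b)$. Altogether,
\begin{equation}\label{eq:drift}
\EE\ip{v_y^\star}g\ \ge\ \gamma k^{-O(k)}r_t-O(b).
\end{equation}

\paragraph{The regret bound.} Let $v_{t,j}$ be the value of $v_j$ before step $t$. Projection onto the unit ball does not increase the distance to a comparator. Telescoping $\sum_j\|v_{t,j}-v_j^\star\|^2$ therefore gives
\[
\sum_{t=1}^T\ip{v_{y_t}^\star}{g_t}\le\sum_{t=1}^T\ip{v_{t,y_t}}{g_t}+\frac k{2\lambda}+\frac\lambda2\sum_{t=1}^T\|g_t\|^2.
\]
The sampling rule ensures $\ip{v_{t,y_t}}{g_t}\le\|P_tg_t\|\le b$, whatever the label is. Also $\EE\|g_t\|^2=O(d\Lambda^2)$. The right side thus has mean at most $bT+O(\Lambda\sqrt{kdT})=O(bT)$. Combining this with \eqref{eq:drift}, the value $r$ of $r_t$ at a uniformly random $t$ satisfies
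\[
\EE r\le k^{O(k)}b/\gamma=k^{O(k)-C_1k},
\]
where the hidden constant does not depend on $C_1$.

\paragraph{The new spread.} Let $P$ be the projector that defines $K'$. For $i,j\in J$ and $v=v_i^\star-v_j^\star$,
\[
\ip{w_i^\star-w_j^\star}x=2s\ip{v}{PB^{-1}x}+2s\ip{(I-P)v}{B^{-1}x}.
\]
On $K'$, the first term is at most $s/10$ in absolute value. By Lemma~\ref{lem:cut}(2), the second has $L^2(D_{K'})$ norm $O(k^2rs)$. So $\EE\,s_J(K')\le s(\frac1{10}+O(k^2)\EE r)\le s/2$ when $C_1$ is large enough. \qed

\section{Guarantees of \locate: proof of Lemma~\ref{lem:locate}}\label{app:locate}

The number of labels is at most $kLT+n_0$, which is within the stated bound. At most $k(L+1)\le1/\zeta$ whitening matrices are computed, so all are accurate except with probability $\zeta$. As long as they are accurate, every region used is reachable.

Let $a_l=\tau_lz_l$. We always have $\|z_l-z\|\le\zeta$, and hence $\|a_l\|\le2\tau_l\le\zeta^7$. Say that class $j$ is \emph{eliminated at stage $l$} if there is $i\ne j$ such that
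\begin{equation}\label{eq:elim}
\ip{u_{ij}}{z_{l+1}}\ge2\zeta^{2l+1}\qquad\text{and}\qquad\|u_{ij}\|_{K'}\le\tau_l/\zeta^2
\end{equation}
for every reachable $K'$ contained in the region at the end of stage $l$.

\paragraph{Eliminated classes stay absent.} Assume \eqref{eq:elim} and let $l'>l$. The later random steps have total length at most $2\zeta^{2l+2}$, so $\ip{u_{ij}}{z_{l'}}\ge\zeta^{2l+1}\ge\zeta^{2k}$. Therefore
\[
\ip{u_{ij}}{a_{l'}}\ge\tau_{l+1}\zeta^{2k}=\tau_l\zeta^{-4}\ge\|u_{ij}\|_{K'}/\zeta^2.
\]
By Lemma~\ref{lem:regions}(3) and Chebyshev's inequality, the event $\ip{u_{ij}}x\le0$ has probability $O(\zeta^4)$ under $D_{K',a_{l'}}$. Summing over classes, at every stage $l'$ and for every reachable $K'$ inside the current region,
\begin{equation}\label{eq:absent}
\PP_{D_{K',a_{l'}}}\big(h^\star(x)\text{ was eliminated at an earlier stage}\big)\le\zeta^2.
\end{equation}

\paragraph{Each stage eliminates a class.} Let $J_1=[k]$. Suppose that $|J_l|=k+1-l\ge2$, and that all classes outside $J_l$ were eliminated before stage $l$. Let $(i,j)$ attain $\rho=\max_{i,j\in J_l}\|w_i^\star-w_j^\star\|$.

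As long as $s_{J_l}(K)>\tau_l\rho/\zeta$, the first hypothesis of Lemma~\ref{lem:shrink} holds, because $\|a_l\|\le2\tau_l$. The second holds by \eqref{eq:absent}. Let $X$ equal $s_{J_l}(K)$ until the spread falls to this threshold or a whitening matrix is inaccurate, and let it equal $0$ afterwards. Each call to \shrink at least halves the expectation of $X$. At the start of the stage, $X\le\rho/\zeta$ by Lemma~\ref{lem:regions}(2). By Markov's inequality, $X\ne0$ after $L$ calls with probability at most $2^{-L}/\tau_l\le\zeta$.

When the threshold is reached, $\|u_{ij}\|_K\le\tau_l/\zeta$. Lemma~\ref{lem:regions}(2) then gives the second part of \eqref{eq:elim}. By Lemma~\ref{lem:regions}(4), the subspace $S(B)$ at the end of the stage has dimension $O(k^5)$, and $\|P_{S(B)}u_{ij}\|\ge\frac12$. A coordinate of a uniform point in the $n$-dimensional unit ball has density $O(\sqrt n)$. So $|\ip{u_{ij}}{z_{l+1}}|\ge2\zeta^{2l+1}$ except with probability $O(k^3\zeta)$. In that case one of $i,j$ is eliminated, and we remove it to obtain $J_{l+1}$.

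\paragraph{The output.} Except with probability $O(k^4\zeta)$, we arrive at $J_k=\{i\}$ for some $i$. By \eqref{eq:absent} and Lemma~\ref{lem:regions}(1),
\[
\PP_{D_{K,a_k}}(y=i)\ge\frac12+\frac{3\gamma}8-\zeta^2\ge\frac12+\frac\gamma4.
\]
By Hoeffding's inequality, the returned label is $i$ except with probability $\zeta$.

Fix any $j\ne i$ and let $u=u_{ij}$. Under $D_{K,a_k}$ we have $\ip u{x-a_k}\ge-\ip u{a_k}$ with probability at least $1-\zeta^2$. By Lemma~\ref{lem:regions}(3),
\[
\PP_{D_K}\big(\ip ux\ge-\ip u{a_k}\big)\ge0.9.
\]
Under $D_K$, the variable $\ip ux$ is symmetric. This forces $\ip u{a_k}\ge0$, and so $\ip uz\ge-\zeta$. It also gives $\PP_{D_K}(|\ip ux|\le\|a_k\|)\ge0.8$, so $\|u\|_K=O(\zeta^7)$ by Fact~\ref{fact:lc}(3). Lemma~\ref{lem:regions}(4) now gives $\|P_{S^\perp}u\|\le\zeta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze one run under \eqref{eq:noise}.

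\paragraph{Number of calls.} Suppose that every call to \locate meets its guarantee. Then $m=\dim S=O(k^6)$, and $\|P_{S^\perp}u_{ij}\|\le\zeta$ for all $i\in I$ and $j\ne i$. When line~\ref{line:cex} fires, $\ip{\tilde u_{ji}}z\ge2\zeta$, whereas $\ip{P_Su_{ji}}z=\ip{u_{ji}}z\le\zeta$. The counterexample is therefore valid in the sense of Lemma~\ref{lem:ellipsoid}, where the target of the copy for $i<j$ is $P_Su_{ij}$.

Line~\ref{line:epoch} is executed at most $k$ times, so line~\ref{line:round} is executed $k^{O(1)}\ln\frac1\zeta$ times. Each $F_i$ is a polytope given by at most $m+k$ inequalities in dimension $m$. It has at most $\binom{m+k}m=k^{O(k)}$ vertices. The set $F_0$ is a union of at most $k^k$ polytopes, so a point in it can be found by linear programming. The number of calls is thus at most $N=k^{O(k)}\ln\frac1\zeta$. By Lemma~\ref{lem:locate}, the first $N$ calls all succeed except with probability $O(Nk^4\zeta)\le\frac1{20}$.

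\paragraph{Error.} When the algorithm returns, $F_0$ is empty, since any answer for a point of $F_0$ causes a jump. For the same reason, every vertex of $F_i$ received the answer $i$. By convexity,
\begin{equation}\label{eq:cell}
\ip{u_{ij}}z\ge-\zeta\qquad\text{for all }i\in I,\ z\in F_i,\ j\in[k]\setminus\{i\}.
\end{equation}
This includes the classes $j$ that were never found. Let $x\sim D_X$ and $z=\sqrt\zeta P_Sx$. By Chebyshev's inequality, Fact~\ref{fact:lc}(2) and the bound $\|\tilde u_{ij}\|\ge\frac1{4\sqrt m}$, the following hold except with probability $k^{O(1)}\sqrt\zeta\le\epsilon/4$:
\begin{enumerate}
\item $\|z\|\le1/m$, so that $z\in\Delta$;
\item $|\ip{\tilde u_{ij}}z|\ge2\zeta$ for all distinct $i,j\in I$;
\item $|\ip{u_{ij}}{P_{S^\perp}x}|\le\sqrt\zeta$ and $|\ip{u_{ij}}x|>2\sqrt\zeta$ for all $i\in I$ and $j\ne i$.
\end{enumerate}
Since $z\notin F_0$, the first two items put $z$ in some $F_i$, and then $\tilde h(x)=i$. By \eqref{eq:cell} and the third item, $\ip{u_{ij}}x\ge-2\sqrt\zeta$, and hence $\ip{u_{ij}}x>0$, for all $j\ne i$. So $h^\star(x)=i$.

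\paragraph{Resources and confidence.} The run uses $k^{O(k)}d\gamma^{-2}\ln^4\frac1\zeta$ labels. By Lemma~\ref{lem:regions}(1), each rejection sample costs $\zeta^{-O(k^5)}$ draws in expectation. We stop a run, with an arbitrary output, if it exceeds the bounds above or twenty times its expected time bound $\poly(d)\zeta^{-O(k^5)}$. A run then disagrees with $h^\star$ on mass at most $\epsilon/4$ with probability at least $\frac9{10}$.

Among $O(\ln\frac1\delta)$ runs, at least three quarters are good with probability $1-\delta$. Wherever the vote is wrong, at least a quarter of all runs are both good and wrong. By Markov's inequality, this happens on mass at most $\epsilon$.

\paragraph{Choice of $\gamma$.} Under Massart noise, \eqref{eq:noise} holds with $\gamma=1-2\eta$.

Under Tsybakov noise, let $\kappa=\frac\alpha{1-\alpha}$ and $q=C_3k^5$. Choose $c$ so that $\alpha\ge1-c/k^5$ implies $\kappa\ge4q$, and set $\gamma=\big(A^{-1}(k^{-C_2k}\epsilon^2)^q\big)^{2/\kappa}$. The noise condition at $t=0$ gives $\eta(x)<\frac12$ almost surely. Moreover,
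\[
\PP(1-2\eta(x)<\gamma)\le A\gamma^{\kappa/2}\cdot\gamma^{\kappa/2}\le(k^{-C_2k}\epsilon^2)^q\gamma^{2q}=\zeta^q.
\]
Finally, $\gamma^{-2}\le k^{C_2k}(A/\epsilon)^{8q/\kappa}$, where $8q/\kappa$ is at most $2$ and is $O(k^5(1-\alpha))$. Substituting these values of $\gamma$ proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:k}}\label{app:lower}

In this appendix $z\sim N(0,I_2)$, and $\mathcal P_m$ denotes the polynomials in two variables of degree at most $m$, where $m\ge1$. We write $p=p_+-p_-$ for the decomposition into positive and negative parts. Gaussian hypercontractivity states that $\|p\|_4\le3^{m/2}\|p\|_2$. With H\"older's inequality it gives $\|p\|_2\le3^m\|p\|_1$. So for every event $E$ and every $p\in\mathcal P_m$,
\begin{equation}\label{eq:tail}
\EE\big[|p(z)|\ind_E\big]\le3^m\sqrt{\PP(E)}\ \EE|p(z)|.
\end{equation}

\subsection{Three lemmas}

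\begin{lemma}\label{lem:quadrant}
Let $\sigma(u,v)=1$ if $u,v>0$, and $\sigma(u,v)=-1$ otherwise. For every $p=\sum c_{ij}u^iv^j\in\mathcal P_m$,
\[
\int_{[-2,2]^2}(\sigma p)_+\ \ge\ e^{-O(m^2)}\max_{i,j}|c_{ij}|.
\]
\end{lemma}
\begin{proof}
Assume $p\ne0$. Let $(i,j)$ maximize $|c_{ij}|\,32^{(m-i)^2+(m-j)^2}$, and put $u_0=32^{-2(m-i)}$ and $v_0=32^{-2(m-j)}$. For $|u|\in[u_0,2u_0]$, $|v|\in[v_0,2v_0]$ and integers $r,s$, maximality gives
\[
\frac{|c_{i+r,j+s}\,u^{i+r}v^{j+s}|}{|c_{ij}\,u^iv^j|}\le32^{-r^2-s^2}\,2^{|r|+|s|}\le16^{-|r|-|s|}.
\]
The sum over $(r,s)\ne(0,0)$ is at most $(17/15)^2-1<\frac12$. At each of the four points $(\pm u,\pm v)$, the polynomial therefore has the sign of its $(i,j)$ monomial, and at least half its size.

The four signs of a monomial have product $+1$, while the four values of $\sigma$ have product $-1$. So $\sigma p$ is positive at one of the four points at least. Integrating over $[u_0,2u_0]\times[v_0,2v_0]$ gives the lower bound $\frac12|c_{ij}|u_0^{i+1}v_0^{j+1}$. Finally, $|c_{ij}|$ is at least $32^{-2m^2}$ times the largest coefficient.
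\end{proof}

\begin{lemma}\label{lem:dual}
Let $G\subseteq\RR^n$ be measurable, and let $f_1\le f_2$ be bounded measurable functions on $G\times\RR^2$. Suppose that $\EE_z[f_2(x',z)p_+(z)-f_1(x',z)p_-(z)]\ge0$ for all $x'\in G$ and $p\in\mathcal P_m$. Then there is a measurable $\phi$ with $f_1\le\phi\le f_2$ such that $\phi(x',\cdot)$ is orthogonal to $\mathcal P_m$ for almost every $x'\in G$.
\end{lemma}
\begin{proof}
Work in $L^2(G\times\RR^2)$ with Gaussian measure. Let $\Pi$ project onto the closed subspace of functions whose slices lie in $\mathcal P_m$. The set $Q=\{\phi:f_1\le\phi\le f_2\}$ is convex and weakly compact, and hence so is $\Pi Q$. If $0\notin\Pi Q$, some $p$ in the subspace satisfies $\sup_{\phi\in Q}\EE[\phi p]<0$. But this supremum equals $\EE[f_2p_+-f_1p_-]\ge0$.
\end{proof}

Write $x=(x',x'')\in\RR^n\times\RR^{d-n}$, where $n\le d/2$. Let $q(x',z)$ be a probability vector on $[k]$. For a $2\times(d-n)$ matrix $V$ with orthonormal rows, define $D_V$ by $x\sim N(0,I_d)$ and $\PP(y=j\mid x)=q_j(x',Vx'')$.

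\begin{lemma}\label{lem:sq}
Let $d$ exceed an absolute constant, and let $m\le d^{1/4}$. Suppose that:
\begin{enumerate}
\item for all $x'$ outside a set of probability $\beta$, each $q_j(x',z)$ is uncorrelated with every $p(z)$, $p\in\mathcal P_m$;
\item if $\|VV'^\top\|\le\frac12$, then no classifier has excess error at most $\epsilon$ under both $D_V$ and $D_{V'}$.
\end{enumerate}
Then the family $\{D_V\}$ is $(\epsilon,\,2\beta+2\sqrt k\,d^{-(m+1)/8})$-hard.
\end{lemma}
\begin{proof}
Random choice and concentration on the sphere give a set of $N=e^{\Omega(\sqrt d)}$ matrices with $\|VV'^\top\|\le d^{-1/4}$ for all distinct $V,V'$. Let $D_0$ have label probabilities $\bar q(x')=\EE_zq(x',z)$. Let $r_V(x)=q(x',Vx'')-\bar q(x')$ outside the exceptional set, and $r_V(x)=0$ on it. Then $\|r_V\|\le1$ in $L^2(\RR^d;\RR^k)$.

Each slice of $r_V$ has only Hermite components of degree above $m$. Rotate $Vx''$ and $V'x''$ so that their cross-covariance is diagonal. Mehler's formula then gives $|\ip{r_V}{r_{V'}}|\le\nu:=d^{-(m+1)/4}$.

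View a query $\psi$ as an element of the same space, so that $\|\psi\|^2\le k$. Its expectations under $D_V$ and $D_0$ differ by at most $2\beta+|\ip\psi{r_V}|$. Suppose that $|\ip\psi{r_V}|>2\sqrt{k\nu}$ for $M$ of the matrices. Cauchy--Schwarz, applied to the suitably signed sum of these $r_V$, gives $4k\nu M^2\le k(M+\nu M^2)$. Hence $M\le1/\nu$.

Fix the coins of the algorithm, and answer its queries from $D_0$ whenever that is allowed. For all but $e^{d^{1/4}}/\nu$ matrices it is always allowed, so the algorithm produces the same output. That output is good for at most one matrix. The success probability on a random $V$ is thus at most $(e^{d^{1/4}}/\nu+1)/N<\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Take $n=1$, a scale $\theta\in(0,1]$, and $t=x'/\theta$. Let $h(t,z)$ be the index of the largest of the three scores
\[
z_1+t,\qquad z_2-t,\qquad 0.
\]
Then $h_V(x)=h(x'/\theta,Vx'')$ is a homogeneous linear classifier. Let $j(t)=1$ for $t>0$ and $j(t)=2$ for $t<0$. For each class $j$, we use Lemma~\ref{lem:dual} to obtain a function $\phi_j(t,z)$, with slices orthogonal to $\mathcal P_m$, under the following constraints.

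\paragraph{Slices with $|t|\le4m$.} Let $u,v$ be the differences between score $j$ and the two other scores. Class $j$ is exactly the set $\{\sigma(u,v)=1\}$. The pair $(u,v)$ is an invertible affine image of $z$, with a fixed covariance and a mean of norm $O(m)$. Its density on $[-2,2]^2$ is at least $e^{-O(m^2)}$, and its absolute moments of degree at most $m$ are at most $e^{O(m^2)}$. By Lemma~\ref{lem:quadrant},
\[
\EE(\sigma p)_+\ge3\gamma_m\,\EE|p|\qquad\text{for all }p\in\mathcal P_m,
\]
where $\gamma_m=e^{-C_4m^2}\le\frac18$ for an absolute constant $C_4$. This verifies the hypothesis of Lemma~\ref{lem:dual} for the constraint $\sigma\phi_j\in[3\gamma_m,1]$.

\paragraph{Slices with $|t|>4m$.} Here $h(t,z)=j(t)$ unless $\|z\|_\infty\ge|t|$, which has probability at most $2e^{-8m^2}$. Since $3^m\sqrt2\,e^{-4m^2}\le\frac18$, inequality \eqref{eq:tail} verifies the hypothesis for the constraint
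\[
\big|\phi_j-\ind(h=j)+\ind(j(t)=j)\big|\le\tfrac18.
\]

\paragraph{The distribution.} Define
\[
\Phi_j=\phi_j+\ind\big(|t|>4m,\ j(t)=j\big),\qquad q_j=\frac13+\frac16\Big(\Phi_j-\frac{\Phi_1+\Phi_2+\Phi_3}3\Big).
\]
The $\Phi_j$ differ from each other by at most $2$, so $q$ is a probability vector. It meets the first hypothesis of Lemma~\ref{lem:sq} with $\beta=0$. Its most likely label is $h$. The gap is at least $\gamma_m$ everywhere, and at least $\frac18$ when $|t|>4m$.

Suppose that $\|VV'^\top\|\le\frac12$, and let $z=Vx''$ and $z'=V'x''$. If $|t|\le1$, $z_1,z_2<-1$ and $z_1'>1$, then $h_V(x)=3\ne h_{V'}(x)$. The covariance of $(z_1,z_2,z_1')$ has eigenvalues in $[\frac12,\frac32]$, so this event has probability $\Omega(\theta)$. Under $D_V$, the excess error of a classifier is at least $\gamma_m$ times its disagreement with $h_V$. The second hypothesis of Lemma~\ref{lem:sq} therefore holds whenever $\epsilon\le c_0\theta\gamma_m$, for an absolute constant $c_0\in(0,1]$.

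\paragraph{Parameters.} For the first family, take $\theta=1$. For the second, take $\theta=\gamma_m^\kappa/(4m)$ with $\kappa=\frac\alpha{1-\alpha}$. Then $\PP(|t|\le4m)\le\gamma_m^\kappa$. Hence $\PP(\gap(x)\le s)$ is zero for $s<\gamma_m$, and at most $s^\kappa$ for $\gamma_m\le s<\frac18$. For $s\ge\frac18$ it is trivially at most $(8s)^\kappa$.

In both cases, $m=\lfloor c_1\sqrt\ell\rfloor$ with a small absolute constant $c_1$ gives $\epsilon\le c_0\theta\gamma_m$. Also $1\le m\le d^{1/4}$ when $C\le\ell\le\sqrt d$. Lemma~\ref{lem:sq} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:k}}

Let $k=2n+1$, $d=2^n$ and $m=\lfloor\sqrt n\rfloor$. Use the scores $\pm x'_1,\dots,\pm x'_n$ and $z_1/\sqrt n$. Class $k$ wins exactly when $z_1>t:=\sqrt n\|x'\|_\infty$. Let $G=\{x':t>4n^{1/4}\}$. Its complement has probability $\beta\le(4n^{-1/4})^n=k^{-\Omega(k)}$.

On $G$ we have $3^m\sqrt{\PP(z_1>t)}\le3^me^{-4\sqrt n}\le\eta/2$ for large $n$. By \eqref{eq:tail} and Lemma~\ref{lem:dual}, there is a function $\phi$ on $G\times\RR^2$, with slices orthogonal to $\mathcal P_m$, such that
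\[
|\phi-(1-\eta)\ind(z_1>t)|\le\eta/2.
\]
Outside $G$, put $\phi=(1-\eta)\ind(z_1>t)$. Let the label be $k$ with probability $\eta/2+\phi$, and otherwise let it be the best of the first $2n$ classes. This probability lies in $[1-\eta,1]$ when $z_1>t$, and in $[0,\eta]$ otherwise. So the noise is $\eta$-Massart, and the first hypothesis of Lemma~\ref{lem:sq} holds.

If $\|VV'^\top\|\le\frac12$, the two Bayes classifiers disagree whenever $\|x'\|_\infty\le1$, $z_1>\sqrt n$ and $z_1'<0$. This event has probability at least $2^{-O(n)}$. Excess error is at least $1-2\eta$ times disagreement, so the second hypothesis holds with $\epsilon=2^{-O(k)}$. The tolerance in Lemma~\ref{lem:sq} is $2\beta+2^{-\Omega(n^{3/2})}=k^{-\Omega(k)}$. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{fact}[\citealp{lv07}, Section 5; \citealp{bor74}]\label{fact:lc}
Marginals of a log-concave distribution, and its restrictions to convex sets, are log-concave. Moreover:
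\begin{enumerate}
\item An isotropic log-concave density $f$ on $\RR^n$ satisfies $f\le2^{8n}n^{n/2}$ and $f(0)\ge2^{-7n}$. For $\|v\|\le\frac19$, it satisfies $f(v)\ge2^{-n}f(0)$.
\item If in addition $n=1$, then $f\le1$ and $\PP(|x|>t)\le e^{1-t}$.
\item A real log-concave variable $X$ with $\PP(|X|\le s)\ge\frac34$ has $\EE X^2=O(s^2)$.
\end{enumerate}
\end{fact}

Integrating the tail bound shows that, for a symmetric log-concave variable $X$ and any event $E$,
\begin{equation}\label{eq:cond}
\EE[X^2\mid E]\le O\Big(\ln^2\frac2{\PP(E)}\Big)\,\EE X^2.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $B$ be accurate for a region $K$, let $P$ have rank at most $k$, and let $\omega\le\frac1{20}$. Put $K'=K[B,P,\omega]$ and $g=B^{-1}x$. Then:
\begin{enumerate}
\item $\PP_{D_K}(x\in K')\ge(\omega/k)^{O(k)}$;
\item $\EE_{D_{K'}}\ip eg^2=O(k^2\ln^2\frac k\omega)$ for every unit vector $e$;
\item $\PP_{D_{K'}}\big(|\ip vg|<s\|(I-P)v\|\big)\le k^{O(k)}s$ for all $v$ and all $s>0$.
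\end{enumerate}
\end{lemma}
\begin{proof}
Under $D_K$, the vector $g$ is symmetric and log-concave, with covariance between $I/2$ and $2I$. Consider its marginals of dimension at most $k+1$. By Fact~\ref{fact:lc}(1), their densities are at most $k^{O(k)}$ everywhere, and at least $k^{-O(k)}$ on the ball of radius $\frac1{20}$.

Let $W$ be the volume of the ball of radius $\omega$ in the range of $P$, with $W=1$ if $P=0$. Then $\PP_{D_K}(x\in K')\ge k^{-O(k)}W$, which gives the first item. The second follows from \eqref{eq:cond}.

For the third, we may assume $(I-P)v\ne0$; let $e$ be its normalization. For each value of $Pg$, the event confines $\ip eg$ to an interval of length $2s$. Its intersection with $K'$ therefore has $D_K$-probability at most $k^{O(k)}sW$. Dividing by $\PP_{D_K}(x\in K')$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:regions}
There is an absolute constant $C_3$ such that the following hold for every reachable $K$ and every $\|a\|\le\zeta^7$.
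\begin{enumerate}
\item $\PP(x-a\in K)\ge4\zeta^{C_3k^5}$. Under \eqref{eq:noise}, it follows that $\PP_{D_{K,a}}(1-2\eta(x)<\gamma)\le\frac14$.
\item If $K'\subseteq K$ is reachable, then $\|v\|_{K'}\le\|v\|_K/\zeta$ for all $v$.
\item Project $x-a$ under $D_{K,a}$, and $x$ under $D_K$, onto any subspace of dimension at most $k$. The two laws are within total variation distance $\zeta^2$. Also $\EE_{D_{K,a}}\ip v{x-a}^2=O(\|v\|_K^2)$ for all $v$.
\item If $B$ is accurate for $K$, then $\dim S(B)=O(k^5)$, and $\|P_{S(B)^\perp}v\|\le2\|v\|_K/\zeta$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut}(1), $\PP(x\in K)\ge k^{-O(k^2L)}(b/k)^{O(k)}\ge8\zeta^{C_3k^5}$ for a suitable $C_3$. Together with \eqref{eq:cond}, this gives the second item.

Membership in $K$ depends on at most $k(kL+1)$ linear forms. Let $H$ be the sum of their span and the subspace in the third item, so that $n=\dim H\le1/\zeta$. Project everything onto $H$, and let $f$ be the marginal density there. Being even and log-concave, $f$ is nonincreasing along rays from the origin. Put $\nu=9\zeta^7$. By log-concavity and Fact~\ref{fact:lc}(1),
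\[
f(x+a)\ \ge\ f\Big(\frac x{1-\nu}\Big)^{1-\nu}f\Big(\frac a\nu\Big)^\nu\ \ge\ 2^{-\nu n}f\Big(\frac x{1-\nu}\Big)=:\tilde f(x).
\]
We also have $f(x)\ge\tilde f(x)$. Since $K\subseteq K/(1-\nu)$, a change of variables gives
\[
\int_K\tilde f\ \ge\ 2^{-\nu n}(1-\nu)^n\int_Kf\ \ge\ (1-\zeta^2)\int_Kf.
\]
This proves the first item.

The function $a\mapsto\int_Kf(x+a)\,dx$ is even and log-concave, so it is largest at $0$. Both conditional densities on $K$ therefore dominate $\tilde f/\int_Kf$, which has mass at least $1-\zeta^2$. This is the total variation bound. Combined with Chebyshev's inequality, it gives $\PP_{D_{K,a}}(|\ip v{x-a}|\le3\|v\|_K)\ge\frac34$. Fact~\ref{fact:lc}(3) completes the third item.

For the last item, $\zeta\|P_{S(B)^\perp}v\|\le\|Bv\|\le2\|v\|_K$. Now suppose that $S(B)$ contains a subspace $H'$ of dimension $n'=4C_3k^5$. Then $\EE_{D_K}\|P_{H'}x\|^2\le2n'\zeta^2$. Markov's inequality and Fact~\ref{fact:lc}(1) give
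\[
\PP(x\in K)\le2\,\PP\big(\|P_{H'}x\|\le2\zeta\sqrt{n'}\big)\le\big(O(\zeta\sqrt{n'})\big)^{n'}\le\zeta^{n'/2},
\]
which contradicts the first item.
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
Let $u\in\RR^m$ be unknown, with $\frac12\le\|u\|\le1$, and let $\zeta\le\frac1{4\sqrt m}$. A valid counterexample to a guess $\tilde u$ is a vector $z$ with $\|z\|\le1$ and $\ip{\tilde u-u}z\ge\zeta$. There is a polynomial-time strategy whose guesses have norm at least $\frac1{4\sqrt m}$, and which receives $O(m^3\ln\frac1\zeta)$ valid counterexamples.
\end{lemma}
\begin{proof}
Consider in turn the $2m$ halfspaces $\{v:\pm v_i\ge\frac1{4\sqrt m}\}$. For each one, run the central-cut ellipsoid method from the ball of radius $2$, until the volume falls below that of a ball of radius $\zeta$. This takes $O(m^2\ln\frac1\zeta)$ cuts. If the current center lies outside the halfspace, cut along the normal of the halfspace. Otherwise guess the center $\tilde u$, and on receiving $z$ keep $\{v:\ip{\tilde u-v}z\ge0\}$.

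One of the halfspaces contains the ball of radius $\zeta$ around $u$. In the corresponding run, no cut removes a point of that ball, so that run cannot finish.
\end{proof}

\end{document}
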